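\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\newcommand{\D}{\mathcal D}
\newcommand{\Ad}{\mathcal O_\omega^N}

\title[Optimal shapes in large time]{An elementary proof of the large-time convergence of optimal shapes for 2D heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tr\'elat, Zhang and Zuazua proved that, among planar domains with a bounded number of holes, optimal shapes for the heat equation accumulate at optimal shapes for the Poisson equation as the time horizon $T$ tends to infinity. We give a short, self-contained proof, which includes the existence of optimal shapes and uses neither \v{S}ver\'ak's continuity theorem nor capacity. It improves the convergence rate of the optimal values from $1/\sqrt T$ to the sharp rate $1/T$. Our bound holds for every $T>0$, whereas the bound $C/\sqrt T$ can fail as $T\to0$.
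\end{abstract}

\maketitle

\section{Introduction and main result}

We revisit the large-time shape optimization problem of Tr\'elat, Zhang and Zuazua \cite{TZZ}, which is set in the class of planar domains introduced by \v{S}ver\'ak \cite{S}. Fix nonempty bounded open sets $\omega\subset\D\subset\mathbb R^2$ and an integer $N\geq1$. For an open set $\Omega\subset\D$, put $\Omega^c=\overline{\D}\setminus\Omega$. The class of admissible designs, assumed to be nonempty, is
\[
\Ad=\big\{\Omega\text{ open}\ \big|\ \omega\subset\Omega\subset\D,\ \Omega^c\text{ has at most $N$ components}\big\}.
\]
The complementary Hausdorff distance $d_{H^c}(\Omega_1,\Omega_2)$ is the Hausdorff distance between the compact sets $\Omega_1^c$ and $\Omega_2^c$. Convergence of designs always refers to this distance. The data are $y_0,f\in L^2(\D)$ and $z\in H^1(\omega)$.

\smallskip
\noindent\textbf{The parabolic problem.}
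For $\Omega\in\Ad$, let $y_\Omega$ be the variational solution of
\[
\partial_ty-\Delta y=f\ \text{ in }\Omega\times(0,\infty),\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0|_\Omega.
\]
Given a horizon $T>0$, the problem is
\[
(P^T):\qquad J^T=\inf_{\Omega\in\Ad}J^T(\Omega),\qquad
J^T(\Omega)=\frac1T\int_0^T\|y_\Omega(t)-z\|_{H^1(\omega)}^2\,dt.
\]

\noindent\textbf{The elliptic problem.}
Let $p_\Omega\in H_0^1(\Omega)$ solve $-\Delta p=f$ in $\Omega$. The stationary problem is
\[
(P^s):\qquad J^s=\inf_{\Omega\in\Ad}J^s(\Omega),\qquad
J^s(\Omega)=\|p_\Omega-z\|_{H^1(\omega)}^2.
\]

\noindent\textbf{Large horizons.}
The two problems are related as follows.

\begin{theorem}\label{main}
There is a constant $C$, depending only on $\D$ and on the norms of $y_0$, $f$ and $z$, such that
\begin{equation}\label{rate}
|J^T-J^s|\leq\sup_{\Omega\in\Ad}|J^T(\Omega)-J^s(\Omega)|\leq\frac CT\qquad\forall T>0.
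\end{equation}
The infima in $(P^s)$ and in every $(P^T)$ are attained. If $T_n\to+\infty$, if $\Omega_n$ minimizes $(P^{T_n})$ and if $\Omega_n\to\Omega^*$, then $\Omega^*$ minimizes $(P^s)$.
\end{theorem}

In particular, stationary optimal shapes are almost optimal for the heat equation.

\begin{corollary}\label{cor}
If $\Omega^s$ minimizes $(P^s)$, then $0\leq J^T(\Omega^s)-J^T\leq2C/T$ for all $T>0$.
\end{corollary}

Theorem~\ref{main} is \cite[Theorem 1.1]{TZZ} with $C/T$ in place of $C/\sqrt T$. It implies the bound of \cite{TZZ} on every half-line $T\geq T_0>0$. That bound is stated there for all $T>0$, but it is false in general as $T\to0$, so this restriction cannot be avoided. Proposition~\ref{sharp} gives a counterexample, which also shows that the rate $1/T$ is optimal as $T\to+\infty$.

The proof in \cite{TZZ} combines separate upper and lower estimates of $J^T-J^s$ with two substantial external results. One is \v{S}ver\'ak's theorem \cite{S} on the continuity of $\Omega\mapsto p_\Omega$, whose usual proofs rest on potential theory (see \cite{BB,HP}). The other is the existence of parabolic optimal shapes \cite{CZ}. Later work on fluid flows \cite{HKS,Si} obtains bounds of the form $C(1/T+1/\sqrt T)$. An earlier large-time result, for two-phase designs, is in \cite{AMP}.

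Our proof is simpler in both of its parts. The estimate \eqref{rate} comes from a single identity, valid for all designs. The assertions on minimizers need only lower semicontinuity of the costs, hence only weak convergence of the states. We obtain this from one elementary inequality, Lemma~\ref{collar}.

Several of the ideas are borrowed. Integrating the state equation in time to produce a term of order $1/T$ is familiar in turnpike theory (see \cite[Section 4]{TZ}). Covering by discs centered on the boundary, and using a one-dimensional inequality on circles, is Hayman's method for bounding the first eigenvalue \cite{H} (see also \cite{BiBr}). R\"osler and Stepanenko \cite{RS} deduce the convergence of the spaces $H^1_0$ from a Poincar\'e inequality on a boundary strip by a cut-off argument, as we do. Their inequality requires the strip to be thin compared with every component of the boundary, while in $\Ad$ components may shrink to points. What we add is a truncated inequality that holds at all scales, so that such components need no separate treatment. Finally, passing from resolvents to evolution equations by the Laplace transform is the classical Trotter--Kato idea (see \cite{A} for varying domains).

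Section~\ref{pre} contains the boundary inequality and the existence of optimal designs. Theorem~\ref{main} is proved in Section~\ref{pro}, and its sharpness is discussed in Section~\ref{con}.

\section{Preliminaries}\label{pre}

We take for granted the variational theory of the Poisson and heat equations, basic calculus in $H^1$, and the theorems of Poincar\'e and Rellich in $H_0^1(\D)$. We also use Blaschke's selection theorem: the nonempty compact subsets of a compact metric space form a compact space for the Hausdorff distance.

Functions are extended by zero, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and the inner product of $L^2(\mathbb R^2)$. Each $H_0^1(\Omega)$ is then a closed subspace of $V=H_0^1(\D)$, normed by $\|u\|_V^2=\|u\|^2+\|\nabla u\|^2$.

\subsection{Energy bounds}
Fix $\kappa$ such that $\|u\|_V^2\leq\kappa\|\nabla u\|^2$ on $V$. For $\sigma\geq0$ and $g\in L^2(\D)$, let $R_\Omega(\sigma)g$ be the solution $u\in H_0^1(\Omega)$ of $\sigma u-\Delta u=g$ in $\Omega$. Testing with $u$ gives
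\begin{equation}\label{res}
\|R_\Omega(\sigma)g\|_V\leq\kappa\|g\|.
\end{equation}
This applies to $p_\Omega=R_\Omega(0)f$. The difference $w_\Omega=y_\Omega-p_\Omega$ solves the homogeneous heat equation, so $\frac{d}{dt}\|w_\Omega\|^2=-2\|\nabla w_\Omega\|^2$. With $a=\|y_0\|+\kappa\|f\|$, it follows that
\begin{equation}\label{energy}
\sup_{t\geq0}\|w_\Omega(t)\|\leq a,\qquad\int_0^\infty\|w_\Omega(t)\|_V^2\,dt\leq\frac{\kappa a^2}2.
\end{equation}

\subsection{A truncated Poincar\'e inequality}
Put $d_\Omega(x)=\operatorname{dist}(x,\Omega^c)$. For $M>0$, let $u^M=\max(-M,\min(u,M))$. Recall that $u\mapsto u^M$ is $1$-Lipschitz in $L^2$, and that it preserves $H^1(\mathbb R^2)$, with $\|\nabla u^M\|\leq\|\nabla u\|$.

\begin{lemma}\label{collar}
For all $\Omega\in\Ad$, $u\in H_0^1(\Omega)$ and $r,M>0$,
\[
\int_{\{d_\Omega<r\}}|u^M|^2\,dx\leq400\pi^2r^2\big(\|\nabla u\|^2+NM^2\big).
\]
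\end{lemma}

\begin{proof}
By density, we may assume that $u\in C_c^\infty(\Omega)$. Take a maximal family of points $x_i\in\Omega^c$ with mutual distances at least $r$. The discs $B_i=B(x_i,2r)$ cover $\{d_\Omega<r\}$. A point $x$ lies in at most $25$ of them, because the corresponding discs $B(x_i,r/2)$ are disjoint and contained in $B(x,5r/2)$.

Hence at most $25N$ of the discs $B_i$ contain a whole component of $\Omega^c$. Each of these contributes at most $4\pi r^2M^2$ to the integral.

For any other disc $B_i$, the component of $\Omega^c$ through $x_i$ leaves $B_i$, so it meets every circle $S\subset B_i$ centered at $x_i$. Thus $u$ vanishes somewhere on $S$. As $S$ has length $\ell\leq4\pi r$,
\[
\int_Su^2\leq\ell\Big(\int_S|\nabla u|\Big)^2\leq16\pi^2r^2\int_S|\nabla u|^2.
\]
Integration over the radius gives $\int_{B_i}u^2\leq16\pi^2r^2\int_{B_i}|\nabla u|^2$. These discs therefore contribute at most $25\cdot16\pi^2r^2\|\nabla u\|^2$ in total.
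\end{proof}

This inequality lets the Dirichlet condition pass to the limit.

\begin{lemma}\label{closed}
Let $\Omega_n\to\Omega$ in $\Ad$. If $u_n\in H_0^1(\Omega_n)$ and $u_n\rightharpoonup u$ in $V$, then $u\in H_0^1(\Omega)$.
\end{lemma}

\begin{proof}
Fix $M>0$, choose $r_n\to0$ with $r_n>d_{H^c}(\Omega_n,\Omega)$, and set
\[
\chi_n=\min\big(1,(d_{\Omega_n}/r_n-1)^+\big),\qquad v_n=\chi_nu_n^M\in H^1(\mathbb R^2).
\]
The function $v_n$ is supported in the compact set $\overline\D\cap\{d_{\Omega_n}\geq r_n\}$. This set lies in $\Omega$, because $d_{\Omega_n}<r_n$ on $\Omega^c$. Hence $v_n\in H_0^1(\Omega)$. Lemma~\ref{collar}, applied on $A_n=\{d_{\Omega_n}<3r_n\}$, gives
\begin{align*}
\|v_n-u_n^M\|&\leq\|u_n^M\|_{L^2(A_n)}=O(r_n),\\
\|\nabla v_n\|&\leq\|\nabla u_n\|+r_n^{-1}\|u_n^M\|_{L^2(A_n)}=O(1).
\end{align*}
By Rellich's theorem, $u_n^M\to u^M$ in $L^2$. So $u^M$ is the $L^2$ limit of the bounded sequence $(v_n)$ of $H_0^1(\Omega)$, and $u^M\in H_0^1(\Omega)$ by weak compactness. In turn, the functions $u^M$ are bounded in $H_0^1(\Omega)$ and tend to $u$ in $L^2$ as $M\to\infty$. Thus $u\in H_0^1(\Omega)$.
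\end{proof}

\subsection{Existence of optimal designs}

\begin{proposition}\label{exist}
The space $\Ad$ is compact, and the functionals $J^s(\cdot)$ and $J^T(\cdot)$, $T>0$, are lower semicontinuous on it. Hence they attain their infima.
\end{proposition}

\begin{proof}
\emph{Compactness.} Let $\Omega_n\in\Ad$. By Blaschke's theorem, a subsequence of $(\Omega_n^c)$ converges to a compact set $K$, and $\partial\D\subset K\subset\overline\D\setminus\omega$. So $\Omega=\D\setminus K$ is open, contains $\omega$, and satisfies $\Omega^c=K$. If $K$ had more than $N$ components, it would split into $N+1$ disjoint nonempty compact sets. For large $n$ in the subsequence, disjoint open neighborhoods of these sets would cover $\Omega_n^c$, and each would meet it. This is impossible, so $\Omega\in\Ad$.

\emph{The elliptic cost.} Let $\Omega_n\to\Omega$ in $\Ad$. We claim that
\begin{equation}\label{weak}
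R_{\Omega_n}(\sigma)g\rightharpoonup R_\Omega(\sigma)g\ \text{ in }V\qquad\forall\sigma\geq0,\quad\forall g\in L^2(\D).
\end{equation}
The sequence is bounded by \eqref{res}, and each weak cluster point $u$ lies in $H_0^1(\Omega)$ by Lemma~\ref{closed}. The support of any $\varphi\in C_c^\infty(\Omega)$ is at positive distance from $\Omega^c$, so it lies in $\Omega_n$ for large $n$. Passing to the limit in the equation gives $\sigma(u,\varphi)+(\nabla u,\nabla\varphi)=(g,\varphi)$. Hence $u=R_\Omega(\sigma)g$, which proves \eqref{weak}.

In particular, $p_{\Omega_n}\rightharpoonup p_\Omega$ in $V$. Since norms are weakly lower semicontinuous, $J^s(\Omega)\leq\liminf J^s(\Omega_n)$.

\emph{The parabolic cost.} By \eqref{res} and \eqref{energy}, the functions $e^{-t}y_{\Omega_n}$ are bounded in $L^2(0,\infty;V)$. Multiplying the heat equation by $e^{-\sigma t}$ and integrating in time gives, for every design,
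\[
\int_0^\infty e^{-\sigma t}y_\Omega(t)\,dt=R_\Omega(\sigma)(y_0+f/\sigma)\qquad\forall\sigma>0.
\]
So, by \eqref{weak} with $\sigma=k+1$, the inner product of $e^{-t}(y_{\Omega_n}-y_\Omega)$ with $e^{-kt}v$ tends to $0$ for every integer $k\geq1$ and every $v\in V$. The functions $e^{-kt}v$ span a dense subspace of $L^2(0,\infty;V)$, by the Weierstrass theorem in the variable $e^{-t}$. Therefore $e^{-t}y_{\Omega_n}\rightharpoonup e^{-t}y_\Omega$ in that space. It follows that $y_{\Omega_n}\rightharpoonup y_\Omega$ in $L^2(0,T;V)$, and $J^T(\Omega)\leq\liminf J^T(\Omega_n)$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{pro}

Minimizers exist by Proposition~\ref{exist}. It remains to compare the two problems.

\begin{proof}[\textbf{Proof of Theorem~\ref{main} and Corollary~\ref{cor}}]
\mbox{}

\noindent\textbf{Step 1. The optimal values.}
Let $\Omega\in\Ad$, and write $p=p_\Omega$ and $w=w_\Omega$. Expanding the square of $y_\Omega-z=w+(p-z)$ gives
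\begin{equation}\label{identity}
T\big(J^T(\Omega)-J^s(\Omega)\big)=\int_0^T\|w\|_{H^1(\omega)}^2\,dt+2\Big\langle p-z,\int_0^Tw\,dt\Big\rangle_{H^1(\omega)}.
\end{equation}
Integrating $\partial_tw=\Delta w$ over $(0,T)$, we find
\[
\int_0^Tw\,dt=R_\Omega(0)\big(w(0)-w(T)\big).
\]
By \eqref{res} and \eqref{energy}, this function has norm at most $2\kappa a$ in $V$. So the right-hand side of \eqref{identity} is bounded in absolute value by
\[
C=\tfrac12\kappa a^2+4\kappa a\big(\kappa\|f\|+\|z\|_{H^1(\omega)}\big),
\]
which depends on neither $\Omega$ nor $T$. The infima of two functions differ by at most their uniform distance, and \eqref{rate} follows. If $\Omega^s$ minimizes $(P^s)$, then $J^T(\Omega^s)\leq J^s+C/T\leq J^T+2C/T$, which is Corollary~\ref{cor}.

\smallskip
\noindent\textbf{Step 2. The optimal shapes.}
Let $T_n$, $\Omega_n$ and $\Omega^*$ be as in the theorem. By \eqref{rate},
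\[
J^s(\Omega_n)\leq J^{T_n}+\frac C{T_n}\leq J^s+\frac{2C}{T_n}.
\]
Proposition~\ref{exist} gives $\Omega^*\in\Ad$ and $J^s(\Omega^*)\leq\liminf J^s(\Omega_n)\leq J^s$. Thus $\Omega^*$ minimizes $(P^s)$.
\end{proof}

\section{Conclusions and further comments}\label{con}

The theorem thus rests on the identity \eqref{identity} and on Lemma~\ref{collar}. The comments below concern its scope and play no part in its proof.

\smallskip
\noindent\textbf{Sharpness of the rate.}
The following example works for any $\D$, $\omega$ and $N$.

\begin{proposition}\label{sharp}
Let $f=0$ and $z=0$, so that $J^s=0$. There exist $y_0\in L^2(\D)$, $c>0$ and positive times $\tau_j\to0$ such that
\[
J^T\geq\frac{c\,\tau_j^{1/4}}T\qquad\forall j\geq1,\quad\forall T\geq\tau_j.
\]
\end{proposition}

\begin{proof}
Choose disjoint discs $B(x_j,\rho_j)\subset\omega$ with $\rho_j\leq2^{-j}$, and a function $\psi\in C_c^\infty(B(0,1))$ with $\|\partial_1\psi\|=1$. Set
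\[
\psi_j(x)=\psi\Big(\frac{x-x_j}{\rho_j}\Big),\qquad\varphi_j=\partial_1\psi_j,\qquad\tau_j=\rho_j^2,\qquad y_0=\sum_{j\geq1}\rho_j^{1/4}\varphi_j.
\]
The $\varphi_j$ are orthonormal, so $y_0\in L^2(\D)$. By scaling, $\|\psi_j\|\leq b\rho_j$ and $\|\nabla\varphi_j\|\leq b/\rho_j$, where $b$ depends only on $\psi$. For $\Omega\in\Ad$, the function $h(t)=(y_\Omega(t),\varphi_j)$ satisfies $h=-(\partial_1y_\Omega,\psi_j)$ and $h'=-(\nabla y_\Omega,\nabla\varphi_j)$ almost everywhere. Squaring $h(0)=h(t)-\int_0^th'$ and averaging over $t\in(0,\tau_j)$, we get
\[
\tau_j^{1/4}=h(0)^2\leq2\int_0^{\tau_j}\Big(\frac{h^2}{\tau_j}+\tau_j|h'|^2\Big)dt
\leq4b^2\int_0^{\tau_j}\|\nabla y_\Omega\|_{L^2(\omega)}^2\,dt.
\]
For $T\geq\tau_j$, the last term is at most $4b^2\,TJ^T(\Omega)$. Take the infimum over $\Omega$.
\end{proof}

With $j=1$, this shows that the rate $1/T$ cannot be improved as $T\to+\infty$.

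\smallskip
\noindent\textbf{Short horizons.}
With $T=\tau_j$, the same example gives $|J^T-J^s|\geq cT^{-3/4}$ along a sequence $T\to0$. So no bound $C/\sqrt T$ holds on all of $(0,\infty)$ for these data. The discrepancy with \cite{TZZ} comes from inequality (3.8) there, in which the initial energy is absorbed into a term $CT$. This is valid for $T\geq T_0>0$, so the large-time conclusions of that paper are unaffected.

The bound $C/\sqrt T$ does hold for all $T>0$ if $y_0|_\Omega\in H_0^1(\Omega)$ for some $\Omega\in\Ad$. In that case $\|\nabla w_\Omega(t)\|\leq\|\nabla w_\Omega(0)\|$, so $J^T\leq J^T(\Omega)$ stays bounded for $T\leq1$, and \eqref{rate} covers $T\geq1$.

\smallskip
\noindent\textbf{\v{S}ver\'ak's theorem.}
Strong convergence of the states was not needed, but it follows at once. If $\Omega_n\to\Omega$ in $\Ad$, then \eqref{weak} gives $\|\nabla p_{\Omega_n}\|^2=(f,p_{\Omega_n})\to(f,p_\Omega)=\|\nabla p_\Omega\|^2$. Hence $p_{\Omega_n}\to p_\Omega$ in $V$, which is the continuity result of \cite{S} used in \cite{TZZ}.

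\smallskip
\noindent\textbf{Other dimensions.}
The proof of \eqref{rate} works in any dimension, for any nonempty family of open sets between $\omega$ and $\D$. Planarity enters the proof of Theorem~\ref{main} only through Lemma~\ref{collar}, where one zero on a circle controls a function on the whole circle.

\end{document}
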